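# Locating the Divergent Parameters of Boltzmann Machines through Hypergraph Cores

Claude

*Autonomous unpublished manuscript*

## Abstract

The likelihood of a Boltzmann machine often has no finite maximizer, and some weights then diverge during training. Classical criteria describe this failure for a given dataset through the faces of the marginal polytope. They do not say how many samples a given architecture needs, or which weights remain finite with fewer. We answer both questions, up to polylogarithmic factors, for uniform data and every interaction hypergraph of bounded order. With $p$ variables and $n\gtrsim\log p$ samples, every parameter outside the $cn$-core of the hypergraph has a finite estimate, while almost no parameter inside the $n\,\mathrm{polylog}(p)$-core does. The sample size at which the maximum likelihood estimator exists is therefore the degeneracy of the hypergraph, up to a polylogarithmic factor. The analogous statement is false for Gaussian graphical models. The mechanism is exact memorization: almost all of the dense part of the model splits into blocks on which the limiting fitted distribution can only reproduce a training sample.

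## 1 Introduction

Maximum likelihood is the standard way to fit an energy-based model. In classical asymptotics the model is fixed, the sample grows, and a finite maximum likelihood estimator (MLE) eventually exists. Large models behave differently. The loss may approach its infimum only as the weights diverge, in which case the limiting distribution assigns probability zero to many configurations. For fully visible Boltzmann machines, which are the binary log-linear models, this problem has been studied since Haberman (1974).

Three questions arise. The first is whether the MLE exists for a given dataset, and convex geometry answers it (Barndorff-Nielsen, 1978). The second is how many random samples are needed for it to exist. Bogdan et al. (2022) study this question for uniform samples and find the threshold in the extreme cases, such as first-order and saturated models. Skalski and Stroiński (2025) record the conditions for existence at intermediate orders as open. The third question is which parameters can still be estimated when the MLE does not exist (Fienberg and Rinaldo, 2012). It has been approached by algorithms run on one dataset at a time.

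Two features make the last two questions hard for a general architecture. First, nonexistence requires an energy for which all samples are exactly tied *global* optima. Approximate or local optimality proves nothing. Second, interactions of order three or more can have exponentially many sign symmetries. Even in a well-connected hypergraph, a configuration may imitate one sample in one region and another sample elsewhere at no cost.

We answer both questions, up to polylogarithmic factors, for an arbitrary hypergraph of bounded order. If $d$ is its degeneracy, the threshold sample size $n^*$ satisfies
$$
\frac{d}{\mathrm{polylog}(p)}\ \le\ n^*\ \le\ C(d+\log p).
$$
Below the threshold, the cores of the hypergraph locate the divergent parameters. We assume no expansion, regularity or randomness of the hypergraph. The main work is the lower bound, where we measure connectivity by rank over $\mathbb F_2$ and show that a cheap imitation of several samples would compress the random data. All proofs are in Appendix A.

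## 2 Background and related work

### 2.1 Existing results for various models

Table 1 compares our result with known thresholds.

**Table 1.** Sample size needed for the MLE to exist. Binary data are uniform.

| Model | Sample size | Source |
|---|---|---|
| Binary, first order | $(1+o(1))\log_2p$ | Bogdan et al. (2022) |
| Binary, saturated | $(1+o(1))\,p2^p\log2$ | Bogdan et al. (2022) |
| Gaussian, any graph | at most $d+1$ | Gross and Sullivant (2018) |
| Gaussian, graph $K_{d,d}$ | $\Theta(\sqrt d)$ | Blekherman and Sinn (2019) |
| Binary, any hypergraph of bounded order | $d$, up to $\mathrm{polylog}(p)$ | Corollary 4.7 |

*Log-linear models.* Geyer (2009) and Fienberg and Rinaldo (2012) describe estimation on the boundary of the marginal polytope. Wang et al. (2019) approximate the relevant face in models too large for exact computation. Skalski and Stroiński (2025) bound the size of the smallest, deliberately chosen, sample for which the MLE exists. We know of no result that determines the threshold for random samples on general hypergraphs of order three or more, even to within a factor $p^{o(1)}$.

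*Gaussian graphical models.* The bound of Gross and Sullivant is stated in terms of cores, and Theorem 4.1 is a discrete counterpart. The result of Blekherman and Sinn shows that their bound has no converse. A lower bound for binary models therefore cannot rest on counting parameters alone.

### 2.2 Associative memories

Making given patterns optimal for an energy is also the goal of associative memory. Newman (1988) proves that higher-order Hebbian networks have local optima near the stored patterns. Komlós and Paturi (1993) treat pairwise networks on graphs under spectral conditions. Our energy is built from the pseudo-inverse rule (Personnaz et al., 1985). The additional task here is to prove exact global optimality on a suitable part of an arbitrary hypergraph.

## 3 Estimability and memorization

Fix $q\ge2$. Let $\Delta$ be a nonempty family of nonempty subsets of $[p]$, each of size at most $q$. Its members are called *interactions*. The family need not be closed under taking subsets. For $y\in\{\pm1\}^p$ and $\theta\in\mathbb R^\Delta$, put
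$$
\chi_S(y)=\prod_{v\in S}y_v,\qquad H_\theta(y)=\sum_{S\in\Delta}\theta_S\chi_S(y),\qquad P_\theta(y)\propto e^{H_\theta(y)}.
$$
Given samples $x_1,\dots,x_n$, the loss is $\mathcal L(\theta)=-n^{-1}\sum_i\log P_\theta(x_i)$.

**Definition 3.1 (Estimable parameter).** The *recession cone* $\mathcal C$ is the set of $\theta$ for which every $x_i$ is a global maximizer of $H_\theta$. The parameter of $S$ is *estimable* if $\theta_S=0$ for all $\theta\in\mathcal C$.

The MLE exists if and only if $\mathcal C=\{0\}$ (Bogdan et al., 2022, Theorem 2.2). An estimable parameter has the same finite limit along every sequence minimizing $\mathcal L$. Any other parameter diverges along some such sequence (Geyer, 2009).

**Definition 3.2 (Memorized set).** For $E\subseteq\Delta$, let $F_E$ be the set of $y$ such that $(\chi_S(y))_{S\in E}=(\chi_S(x_i))_{S\in E}$ for some $i$. We call $E$ *memorized* if $F_E$ is exactly the set of maximizers of $H_{\theta^E}$ for some $\theta^E$ supported on $E$.

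In this case $\mathcal L(\theta+t\theta^E)\to\mathcal L(\theta)+\log P_\theta(F_E)$ as $t\to\infty$. Hence
$$
\mathcal L(\theta)\le\inf\mathcal L+\varepsilon\quad\Longrightarrow\quad P_\theta(F_E)\ge e^{-\varepsilon}.
$$
A draw from any nearly optimal model thus copies all the $E$-statistics of one training sample, with probability close to one.

**Definition 3.3 (Core and degeneracy).** Repeatedly delete a variable that lies in fewer than $k$ remaining interactions, together with those interactions. The family $\Delta_k$ that remains is the *$k$-core*. The *degeneracy* $d$ is the largest $k$ with $\Delta_k\ne\emptyset$.

## 4 Theoretical analysis

Unless stated otherwise, $c,C>0$ depend only on $q$, and $p$ is sufficiently large in terms of $q$.

### 4.1 Parameters outside the core

The first result allows any data distribution whose conditional probabilities are bounded below.

**Theorem 4.1 (Existence of finite estimates outside the core).** *Let the samples be i.i.d. from a distribution under which each variable, given all the others, takes each value with probability at least $\eta>0$. Let $k\ge1$ and $0<\delta<1$. If $n\ge C_{q,\eta}(k+\log(p/\delta))$, then with probability at least $1-\delta$ every parameter in $\Delta\setminus\Delta_k$ is estimable.*

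A recession direction that involves a deleted variable would separate the two values of the first such variable using fewer than $k$ features. As in Cover (1965), this is unlikely when $n\gg k$.

### 4.2 Parameters inside the core

From now on the samples are independent and uniform. Set
$$
L=\log p,\qquad M=\lceil L^{3q}\rceil,\qquad \alpha=L^{-3q-6}.
$$
We identify subsets of $[p]$ with vectors in $\mathbb F_2^p$, so that $\chi_{S+S'}=\chi_S\chi_{S'}$. The product $yy'$ is coordinatewise. For a subspace $W$, we write $y\equiv y'$ on $W$ if $\chi_S(y)=\chi_S(y')$ for all $S\in W$.

An *$m$-block* in a family $\Gamma$ consists of a nonempty set $B$ of variables and a family $\mathcal F_v$ for each $v\in B$, with $m/2<|\mathcal F_v|\le m$. The sets $S\in\mathcal F_v$ have a common size, are disjoint from $B$, and satisfy $S\cup\{v\}\in\Gamma$. Let $E$ be the set of these interactions $S\cup\{v\}$, and put
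$$
W=\operatorname{span}\{S+S':S,S'\in\mathcal F_v,\ v\in B\},\qquad r=\dim W,
$$
$$
\lambda_v=\frac{|\mathcal F_v|}{m}-\frac12,\qquad \lambda(B')=\sum_{v\in B'}\lambda_v,\qquad \kappa=\frac{\lambda(B)}{r}.
$$
For a subspace $W'\subseteq W$, let $a_v(W')$ be the fraction of $\mathcal F_v$ lying outside the coset of $W'$ that contains the most members of $\mathcal F_v$.

**Lemma 4.2 (A well-connected block).** *Let $\Gamma\subseteq\Delta$ involve at most $u$ variables, with $\rho=|\Gamma|/u\ge\alpha^{-3q^2}$. Put $m=\lfloor\alpha^{2q^2}\rho\rfloor$. Then $\Gamma$ contains an $m$-block with $\kappa\ge ML^5$ such that, for all $B'\subseteq B$ and all subspaces $W'\subseteq W$,*
$$
\sum_{v\in B'}\min\{\lambda_v,a_v(W')\}\ \ge\ \lambda(B')-\lambda(B)\Big(\frac{\dim W'}{r}\Big)^{1+1/L}.\tag{1}
$$

Fix such a block, independently of the data. For $w\in\{\pm1\}^p$, let $a_v(w)$ be the fraction of $S\in\mathcal F_v$ on which $\chi_S(w)$ takes its less frequent value. Define
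$$
\|w\|=\sum_{v\in B}\min\{\lambda_v,a_v(w)\},\qquad h_v(y)=\min_i a_v(yx_i),\qquad h(y)=\sum_{v\in B}h_v(y).
$$
These quantities depend only on the *class* of their argument under $\equiv$ on $W$. The quantity $\|yx_i\|$ compares $y$ with one sample throughout the block. The quantity $h(y)$ allows a different sample at each $v$.

**Lemma 4.3 (Counting light classes).** *If $w\not\equiv\mathbf 1$ on $W$, then $\|w\|\ge\kappa$. For $t>0$, at most $(2p)^{\lceil2t/\kappa\rceil}$ classes satisfy $\|w\|\le t$.*

The next lemma is the central step. It shows that changing the sample from place to place gains little.

**Lemma 4.4 (Rigidity of a block).** *Suppose $n\le\alpha^qm$. With probability at least $1-2p^{-q-3}$, every $y$ satisfies:*

*(a) $\min_i\|yx_i\|\le C\big(ML^3h(y)+\kappa L^2\big)$;*

*(b) either $y\equiv x_i$ on $W$ for some $i$, or $h(y)\ge\kappa/2$.*

This event does not involve the coordinates of the samples in $B$. Their randomness remains available to construct the energy.

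**Lemma 4.5 (Memorization by a block).** *If $n\le\alpha^qm$, then $E$ is memorized with probability at least $1-p^{-q-2}$.*

Removing blocks one at a time gives the main theorem. Let $A_q=9q^2(q+2)+1$, an exponent that we have not optimized.

**Theorem 4.6 (Absence of finite estimates inside the core).** *Let $\Gamma\subseteq\Delta$ be a fixed family involving $u$ variables. With probability at least $1-1/p$:*

*(a) all but at most $nuL^{A_q}$ interactions of $\Gamma$ lie in disjoint memorized blocks, each with more than $nL$ interactions;*

*(b) at most $nuL^{A_q}$ parameters in $\Gamma$ are estimable.*

*In particular, for each $k$, with this probability at most a fraction $qnL^{A_q}/k$ of the parameters in $\Delta_k$ are estimable.*

### 4.3 Summary

For $n\ge C\log p$, Theorem 4.1 confines the divergent parameters to the $cn$-core. Theorem 4.6 shows that they include almost all of the $nL^{A_q+1}$-core. The two theorems also give the existence threshold, both for the likelihood and for the pseudo-likelihood $\prod_{i,v}P_\theta(x_{iv}\mid x_{i,-v})$.

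**Corollary 4.7 (Threshold for existence).** *For uniform samples, with probability at least $1-1/p$, the MLE exists if $n\ge C(d+\log p)$ and does not exist if $n<d/(qL^{A_q})$. Both statements also hold for the maximum pseudo-likelihood estimator.*

## 5 Examples and discussion

*Regular architectures.* If each variable lies in exactly $d$ interactions, the whole model is its $d$-core. For $d\ge L^{A_q+1}$, the estimable fraction rises from $o(1)$ to one as $n$ crosses a window of polylogarithmic ratio around $d$.

*Triangle models.* Take one variable for each edge of $K_t$ and one interaction for each triangle. Any two interactions share at most one variable, so there is no large complete submodel. The model has about $t^3/6$ parameters and $d=t-2$. Its threshold is $t^{1+o(1)}$.

*Binary and Gaussian variables.* On the graph $K_{d,d}$, the Gaussian MLE needs $\Theta(\sqrt d)$ samples, whereas the binary MLE needs $d^{1+o(1)}$.

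*Parameters per bit of data.* Taking $\Gamma=\Delta$ shows that $np$ uniform bits give finite estimates for at most $np\,\mathrm{polylog}(p)$ parameters, whatever the architecture of order $q$.

*Exceptions inside the core.* Theorem 4.6 cannot cover every parameter of the core. Join two disjoint dense models by one interaction $\{v,v'\}$. Exchanging the halves of samples $i$ and $j$ shows that each $\theta\in\mathcal C$ satisfies $\theta_{\{v,v'\}}(x_{iv}-x_{jv})(x_{iv'}-x_{jv'})\ge0$. This parameter is therefore estimable once all four sign patterns occur on $v,v'$.

## 6 Future work

We have located the existence threshold and the divergent parameters for every architecture of bounded order, up to polylogarithmic factors. Three questions remain. First, we do not prove that the threshold is within a constant factor of $d+\log p$ for every hierarchical model, and our lower bound is empty when $d\le L^{A_q}$. Second, Theorem 4.1 allows dependent and biased variables, while Theorem 4.6 assumes uniform data. Third, our estimates deteriorate with $q$, so models whose order grows with $p$ need further ideas.

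## Appendix A. Proofs

We use four standard results.

- **Hypercontractivity** (O'Donnell, 2014, Theorem 9.23). If $g$ has degree at most $q$ on the uniform cube and $t\ge(2e)^{q/2}$, then $\mathbb P(|g|>t\|g\|_2)\le\exp(-\frac q{2e}t^{2/q})$.
- **Sunflower lemma** (Erdős and Rado, 1960). Any family of more than $j!(M-1)^j$ sets of size $j$ contains $M$ sets whose pairwise intersections all coincide. Removing this common intersection leaves disjoint *petals*.
- **Matrix Freedman inequality** (Tropp, 2011). Let $Y_i$ be symmetric $n\times n$ martingale differences with $Y_i\preceq bI$ and $\sum_i\mathbb E_{i-1}Y_i^2\preceq\sigma^2I$. Then $\mathbb P(\lambda_{\max}(\sum_iY_i)\ge s)\le n\exp\big(-\frac{s^2/2}{\sigma^2+bs/3}\big)$.
- **Bounded differences** (McDiarmid, 1989). Suppose changing the $j$th of several independent variables changes $f$ by at most $b_j$. Then $\mathbb P(f\ge\mathbb Ef+s)\le\exp(-2s^2/\sum_jb_j^2)$.

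### A.1 Proof of Theorem 4.1 (Existence of finite estimates outside the core)

Call $\theta$ *locally stable* if no single flip of any sample increases $H_\theta$. Every $\theta\in\mathcal C$ is locally stable. We show that every locally stable $\theta$ is supported on $\Delta_k$.

**Step 1: One polynomial.** Let $g\ne0$ have degree at most $q-1$ and not depend on $x_v$. Let $T$ index a monomial of $g$ of largest degree. After the variables outside $T\cup\{v\}$ are fixed, $g$ is still nonzero. Some assignment to $T\cup\{v\}$ therefore makes $x_vg(x)<0$. By the chain rule, this assignment has conditional probability at least $\eta^q$. Thus $\mathbb P(x_vg(x)<0)\ge\eta^q$.

**Step 2: A space of polynomials.** Let $V$ be a space of such polynomials with $\dim V<k$. We use sample compression (Littlestone and Warmuth, 1986). For each $I\subseteq[n]$ with $|I|<k$, choose a nonzero $g_I\in V$ vanishing on $\{x_i:i\in I\}$, if there is one. Make the choice using only those samples.

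Suppose the cone $\{g\in V:x_{iv}g(x_i)\ge0\text{ for all }i\}$ is nontrivial. Then it contains $g_I$ or $-g_I$ for some $I$. Indeed, if the evaluation functionals do not span $V^*$, let $I$ index a basis of their span. Otherwise the cone is pointed, and we let $I$ index $\dim V-1$ independent constraints active on an extreme ray.

For $n\ge2k$, Step 1 now bounds the probability of a nontrivial cone by
$$
2\sum_{j<k}\binom nj(1-\eta^q)^{n-j}\le2(en/k)^ke^{-\eta^qn/2}.
$$
This is at most $\delta/p$ when $C_{q,\eta}$ is large enough.

**Step 3: Peeling.** Let $v_1,v_2,\dots$ be the variables deleted in forming $\Delta_k$. Let $V_j$ be spanned by $\chi_{S\setminus\{v_j\}}$ over the interactions $S$ deleted with $v_j$. With probability at least $1-\delta$, the cone in Step 2 is trivial for every $j$.

Let $\theta$ be locally stable and vanish on the interactions deleted before $v_j$. Flipping $v_j$ in $x_i$ lowers $H_\theta$ by $2x_{iv_j}g(x_i)\ge0$, where $g\in V_j$ has the remaining $\theta_S$, $S\ni v_j$, as coefficients. Hence $g=0$. Induction on $j$ completes the proof. ∎

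### A.2 Proof of Lemma 4.2 (A well-connected block)

**Step 1: Spread families.** Repeatedly delete variables lying in fewer than $\rho$ remaining sets of $\Gamma$, together with those sets. Since $|\Gamma|=\rho u$, a nonempty set $U$ of variables survives. For $v\in U$, take the surviving sets of the most common size that contain $v$, and remove $v$ from them. This gives a family $\mathcal G_v$ with $|\mathcal G_v|\ge\rho/q$.

We pass to a spread subfamily in the usual way (see Alweiss et al., 2021). Let $T_v$ be maximal among the sets $T$ contained in at least $\alpha^{2q|T|}|\mathcal G_v|$ members of $\mathcal G_v$. Put
$$
\mathcal P_v=\{S\setminus T_v:T_v\subseteq S\in\mathcal G_v\}.
$$
Then $|\mathcal P_v|\ge\alpha^{2q(q-1)}\rho/q\ge2$. Its members have equal size, so they are nonempty. By maximality, each variable lies in at most $\alpha^{2q}|\mathcal P_v|$ of them.

**Step 2: A random split.** Independently put each variable of $U$ in $B_0$ with probability $1/2$, in $A$ with probability $\alpha$, and in neither set otherwise.

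The number of members of $\mathcal P_v$ contained in $A$ has mean at least $\alpha^{q-1}|\mathcal P_v|\ge2m$. Its variance is at most the number of ordered intersecting pairs, which is at most $q\alpha^{2q}|\mathcal P_v|^2$. By Chebyshev's inequality, it is less than $m$ with probability at most $4q\alpha^2$.

Let $B_1$ consist of the $v\in B_0$ for which this number is at least $m$ and $T_v\cap B_0=\emptyset$. Then $\mathbb P(v\in B_1)\ge2^{-q}-4q\alpha^2\ge2^{-q-1}$. Comparing expectations gives an outcome with
$$
|B_1|>2^{-q-2}|A|/\alpha.
$$
For $v\in B_1$, let $\mathcal F_v^0$ consist of $m$ sets $T_v\cup P$ with $P\in\mathcal P_v$ and $P\subseteq A$. These sets avoid $B_1$. Their differences within each family span a space of dimension at most $|A|$.

**Step 3: An extremal choice.** We use a rank version of the density maximization that produces sublinear expanders in graphs (Komlós and Szemerédi, 1996).

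Given subfamilies $\mathcal F_v\subseteq\mathcal F_v^0$, call $\sum_v(|\mathcal F_v|/m-1/2)_+$ their *weight*. Call the dimension spanned by their within-family differences their *rank*. Positive weight implies positive rank. Among choices of positive weight, maximize $\text{weight}/\text{rank}^{1+1/L}$. Discarding the $v$ with $|\mathcal F_v|\le m/2$ leaves a maximizer, which is an $m$-block. Since $|A|^{1/L}\le e$,
$$
\kappa\ge\frac{\lambda(B)}{r^{1+1/L}}\ge\frac{|B_1|}{2e|A|}\ge\frac c\alpha\ge ML^5.
$$

Given $W'$, restrict each $\mathcal F_v$ to its most populous coset of $W'$. The resulting rank is at most $\dim W'$, and the resulting weight is at least $\sum_v(\lambda_v-a_v(W'))_+$. Maximality gives
$$
\sum_{v\in B}(\lambda_v-a_v(W'))_+\le\lambda(B)(\dim W'/r)^{1+1/L}.
$$
Since $\min\{\lambda,a\}=\lambda-(\lambda-a)_+$, inequality (1) follows. ∎

### A.3 Proof of Lemma 4.3 (Counting light classes)

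If $W'$ has codimension $s$ in $W$, then (1) gives
$$
\sum_{v\in B}\min\{\lambda_v,a_v(W')\}\ge\kappa s.\tag{2}
$$
For $w\not\equiv\mathbf 1$, take the hyperplane $W'=\{S\in W:\chi_S(w)=1\}$. Then $a_v(W')=a_v(w)$, so $\|w\|\ge\kappa$.

For the count, we adapt the contraction argument of Karger (1993), which Khanna et al. (2024) extended to linear codes. For independent uniform $S,S'\in\mathcal F_v$, we have
$$
b_v(W'):=\mathbb P(S+S'\notin W')\ge a_v(W').\tag{3}
$$
This holds because the probability of sharing a coset is at most the mass of the largest coset.

Put $j=\lceil2t/\kappa\rceil$. There are $2^r$ classes, so we may assume $j<r$. Start from $W'=0$. Choose $v$ with probability proportional to $\min\{\lambda_v,b_v(W')\}$. Draw $S,S'\in\mathcal F_v$ conditionally on $S+S'\notin W'$, and add $S+S'$ to $W'$. Repeat until the codimension is $j$.

Suppose $\|w\|\le t$, and $w\equiv\mathbf 1$ on the current $W'$, of codimension $s$. Given $v$, the next step destroys this property with probability at most $\min\{1,2a_v(w)/b_v(W')\}$. By (2) and (3), it does so with total probability at most $2\|w\|/(\kappa s)\le j/s$.

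Thus $w$ survives with probability at least $\prod_{s=j+1}^r(1-j/s)=\binom rj^{-1}$. Exactly $2^j$ classes survive each run. The number of classes with $\|w\|\le t$ is therefore at most $2^j\binom rj\le(2p)^j$. ∎

### A.4 Proof of Lemma 4.4 (Rigidity of a block)

Write $x=(x_1,\dots,x_n)$, and note that $n\le m\le p^q$.

**Step 1: Random probes.** We have $m\ge\alpha^{-q}\ge4q!M^{q-1}$. By the sunflower lemma, we can fix disjoint sunflowers of $M$ sets each that cover at least half of $\mathcal F_v$.

A *probe* chooses a uniform $v\in B$, one of its sunflowers uniformly, and two further independent uniform members of $\mathcal F_v$. Given $v$, each member of $\mathcal F_v$ belongs to the probe with probability at most $3M/|\mathcal F_v|$. Draw $N=\lceil2L|B|/\kappa\rceil$ independent probes. Since $3L\le\kappa\le|B|$,
$$
N\le3L|B|/\kappa\le p.
$$

Independently, let $R$ contain each variable with probability $L^{-3}$. The use of a sparse random set of coordinates follows Katz and Trevisan (2000). The *test space* of a probe is spanned by the differences of those members of its sunflower whose petals lie in $R$. Its vectors are supported in $R$. Let $\omega$ denote the probes together with $R$.

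Let $\mathcal B$ be the event that $x_i\equiv x_j$ on some test space for some $i\ne j$. Fix a probe and a pair $i\ne j$. For either sign, each petal $P$ independently satisfies $P\subseteq R$ with $\chi_P(x_ix_j)$ of that sign, with probability at least $L^{-3(q-1)}/2$. The two samples differ on the test space if both signs occur. Hence
$$
\mathbb P_{x,\omega}(\mathcal B)\le2Nn^2e^{-L^3/2}\le e^{-L^3/3}.
$$
By Markov's inequality, outside a set of $x$ of probability $e^{-L^3/6}$,
$$
\mathbb P_\omega(\mathcal B)\le e^{-L^3/6}.\tag{4}
$$

**Step 2: Random data cannot be compressed.** Let $\mathcal U$ consist of the indices in $[N]$ and all pairs $(i,S+S')$, where $i\in[n]$ and $S,S'$ lie in a common $\mathcal F_v$. Then $|\mathcal U|\le p^{4q}$.

A *description* is a pair $(i_0,\mathcal D)$ with $i_0\in[n]$ and $\mathcal D\subseteq\mathcal U$. Given $\omega$, we decode it as follows, without looking at $x$.

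1. Discard the probes whose indices lie in $\mathcal D$.
2. For $i\ne i_0$, let $Z_i$ be the span of the vectors paired with $i$ in $\mathcal D$.
3. Label each remaining probe by the least $i\ne i_0$ such that $Z_i$ contains its test space. If there is none, label it $i_0$.
4. Let $W_i$ be the span of all within-probe differences of the probes labelled $i$.

Call the description *consistent* if some $y$ satisfies $y\equiv x_i$ on $W_i$ for all $i$. A union bound over the $2^r$ classes of $y$ shows that this has probability at most $2^{r-\sum_i\dim W_i}$ over $x$. Therefore
$$
\Xi(x,\omega)=\sum_{\text{consistent }(i_0,\mathcal D)}p^{-4q|\mathcal D|}\,2^{\sum_i\dim W_i-r}
$$
has expectation at most $n(1+p^{-4q})^{|\mathcal U|}\le en$. Outside a set of $x$ of probability $p^{-q-3}$,
$$
\mathbb E_\omega\Xi\le enp^{q+3}.\tag{5}
$$
In Steps 3–5, fix $x$ satisfying (4) and (5), and fix an arbitrary $y$. All expectations are over $\omega$.

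**Step 3: A short description for $y$.** Label each $v$ by an index $i$ attaining $h_v(y)$. Let $B_i$ be the set of variables labelled $i$, and let $i_0$ maximize $\lambda(B_i)$.

For $v\in B_i$, call $S\in\mathcal F_v$ an *error* if $\chi_S(yx_i)$ takes the less frequent value, with ties broken arbitrarily. Let $J$ index the probes that contain an error, and call the other probes *clean*. Then
$$
\mathbb E|J|\le3Mh(y)N/|B|\le9MLh(y)/\kappa.\tag{6}
$$

Let $W_i$ be spanned by the within-probe differences of the clean probes with $v\in B_i$. Let $Z_i\subseteq W_i$ be the sum of their test spaces. We have $y\equiv x_i$ on $W_i$.

The space $W_i$ does not depend on $R$. Choose $\dim W_i$ coordinates onto which it projects injectively. Since $Z_i$ is supported in $R$, its dimension is at most the number of these coordinates in $R$. Thus
$$
\mathbb E\dim Z_i\le L^{-3}\,\mathbb E\dim W_i.\tag{7}
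$$

Let $\mathcal D$ list $J$ and, for each $i\ne i_0$, a basis of $Z_i$ chosen from its generating differences and paired with $i$. Outside $\mathcal B$, this description decodes every clean probe correctly. Indeed, if a clean probe with $v\in B_i$ had its test space inside $Z_j$ for some $j\ne i$, then $x_i\equiv y\equiv x_j$ on that space.

Outside $\mathcal B$, the description is therefore consistent, and
$$
Y:=\sum_i\dim W_i-r-4q\log_2p\,\Big(|J|+\sum_{i\ne i_0}\dim Z_i\Big)\le\log_2\Xi.
$$
On $\mathcal B$ we still have $Y\le np$. By (4), (5) and Jensen's inequality,
$$
\mathbb EY\le\log_2(1+\mathbb E\Xi)+np\,\mathbb P_\omega(\mathcal B)\le CL.\tag{8}
$$

**Step 4: The spaces $W_i$ are large.** Define
$$
\pi_i=\frac{\big(\lambda(B_i)-3M\sum_{v\in B_i}h_v(y)\big)_+}{\lambda(B)},\qquad
s_i=\begin{cases}r\pi_i,&i=i_0,\\ \big(1+\frac1{4L}\big)r\pi_i,&i\ne i_0.\end{cases}
$$
We have $\pi_{i_0}\le1$, and $\pi_i\le1/2$ for $i\ne i_0$. Since $(1+\frac1{4L})^{1+1/L}\le2^{1/L}$, it follows that $(s_i/r)^{1+1/L}\le\pi_i$ for every $i$.

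We claim that
$$
\mathbb E\dim W_i\ge(1-1/p)s_i.\tag{9}
$$
We may assume $\pi_i>0$. Reveal the probes in order, and suppose the part $W'$ of $W_i$ built so far has dimension $s\le s_i$. The next probe enlarges it if it is clean, has $v\in B_i$, and has its two extra members in different cosets of $W'$. By (3) and (1), this has probability at least
$$
\begin{aligned}
\frac1{|B|}\sum_{v\in B_i}\big(a_v(W')-3Mh_v(y)\big)
&\ge\frac{\lambda(B)}{|B|}\Big(\pi_i-(s/r)^{1+1/L}\Big)\\
&\ge\frac{\lambda(B)}{|B|}\,\pi_i\Big(1-\frac s{s_i}\Big)
\ \ge\ \frac{\kappa}{2|B|}(s_i-s).
\end{aligned}
$$
The final expression is trivially a lower bound when $s>s_i$ as well. Taking expectations and iterating gives
$$
s_i-\mathbb E\dim W_i\le\Big(1-\frac{\kappa}{2|B|}\Big)^Ns_i\le\frac{s_i}p,
$$
which proves (9).

**Step 5: Proof of (a).** Put $\lambda'=\lambda(B\setminus B_{i_0})$. For large $p$,
$$
\big(1-4qL^{-3}\log_2p\big)\Big(1+\frac1{4L}\Big)\ge1+\frac1{8L}.
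$$
Combining (6), (7) and (9), and using $r\le p$ and $\sum_i\pi_i\le1$, we obtain
$$
\begin{aligned}
\mathbb EY&\ge r\Big(\sum_i\pi_i+\frac1{8L}\sum_{i\ne i_0}\pi_i-1\Big)-2-\frac{CML^2h(y)}\kappa\\
&\ge\frac{\lambda'}{8L\kappa}-2-\frac{CML^2h(y)}\kappa.
\end{aligned}
$$
Together with (8), this gives $\lambda'\le C(ML^3h(y)+\kappa L^2)$. Part (a) follows because $\|yx_{i_0}\|\le h(y)+\lambda'$.

**Step 6: Proof of (b).** By (a), every $y$ with $h(y)\le\kappa$ has $\|yx_i\|\le C_1ML^3\kappa$ for some $i$ and a constant $C_1$. By Lemma 4.3, at most $\exp(CML^4)$ classes satisfy $\|w\|\le C_1ML^3\kappa$. This collection does not depend on $x$. Fix a representative $w$ of each class in it.

For $v\in B$ and $i\ne j$, the average of $\chi_S(wx_ix_j)$ over $S\in\mathcal F_v$ is a polynomial of degree less than $q$ in the uniform vector $x_ix_j$. Its $L^2$ norm is $|\mathcal F_v|^{-1/2}$. By hypercontractivity, it exceeds $1/2$ in absolute value with probability at most
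$$
\exp(-cm^{1/q})\le\exp(-cL^{3q+6}).
$$
Since $ML^4=O(L^{3q+4})$, a union bound gives $a_v(wx_ix_j)\ge1/4$ for all these $w,v,i,j$, except with probability $e^{-L^2}$.

Now let $h(y)\le\kappa$, and choose $i$ as above. For each $v$, either $h_v(y)=a_v(yx_i)$ or $h_v(y)\ge1/4\ge\lambda_v/2$. Hence $\|yx_i\|\le2h(y)$, and the first part of Lemma 4.3 gives (b). The exceptional probabilities sum to at most $2p^{-q-3}$. ∎

### A.5 Proof of Lemma 4.5 (Memorization by a block)

In Steps 1–3, fix $v\in B$ and put $m'=|\mathcal F_v|$. Let $\phi(y)=(\chi_S(y))_{S\in\mathcal F_v}$. Let $\Phi$ have rows $\phi_i=\phi(x_i)$, and let $K=\Phi\Phi^\top/m'$. The rows are independent, and $\mathbb E\phi_i\phi_i^\top=I$. Every $o(1)$ below is uniform in $v$.

**Step 1: The Gram matrix.** By hypercontractivity, all off-diagonal entries of $K$ are at most $L^q/\sqrt{m'}$ in absolute value, except with probability $e^{-cL^2}$.

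Put $b=nL^{2q}/m'\le L^{-3}$. Let $K^{(i)}$ be the leading $i\times i$ submatrix of $K$, and let $t_i=(K_{i1},\dots,K_{i,i-1},0,\dots,0)^\top$. Define
$$
X_i=t_it_i^\top\,\mathbf 1\{|t_i|^2\le b,\ \|K^{(i-1)}\|_{\rm op}\le2\}.
$$
The matrix $\mathbb E_{i-1}t_it_i^\top$ is $K^{(i-1)}/m'$ padded with zeros. Hence $\mathbb E_{i-1}X_i\preceq(2/m')I$, and $\sum_i\mathbb E_{i-1}X_i^2\preceq(2bn/m')I\preceq bI$.

Apply Freedman's inequality to $X_i-\mathbb E_{i-1}X_i$ with $s=L^{-1/2}$. It gives $\|\sum_iX_i\|_{\rm op}=o(1)$, except with probability $e^{-cL^2}$.

On these two events, suppose the indicators in $X_1,\dots,X_i$ all equal one. The strictly lower triangular part of $K^{(i)}$ then has squared norm $\|\sum_{j\le i}X_j\|_{\rm op}$. So $\|K^{(i)}-I\|_{\rm op}\le2\|\sum_{j\le n}X_j\|_{\rm op}^{1/2}=o(1)$, and the next indicator also equals one. By induction, $\|K-I\|_{\rm op}=o(1)$.

**Step 2: The interpolating functions.** Let $\Pi_i$ be the orthogonal projection onto the span of $\{\phi_j:j\ne i\}$. Row $i$ of $K^{-1}\Phi$ equals
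$$
\frac{m'(\phi_i-\Pi_i\phi_i)}{m'-|\Pi_i\phi_i|^2}.
$$
Condition on the other rows. If their normalized Gram matrix is at least $I/2$, then $|\Pi_ie_S|^2\le2n/m'$ for each coordinate vector $e_S$. Hypercontractivity in $x_i$ then gives
$$
|(\Pi_i\phi_i)_S|=|\langle\Pi_ie_S,\phi_i\rangle|\le L^q\sqrt{2n/m'}=o(1),
$$
except with probability $e^{-cL^2}$.

Fix a small absolute constant $\tau\le0.01$. A union bound shows that, except with probability $e^{-cL^2}$, every $v$ satisfies
$$
\|K^{-1}\|_{\rm op}\le1+\tau,\qquad\max_{i,S}|(K^{-1}\Phi-\Phi)_{iS}|\le\tau.\tag{10}
$$

Define $\ell(y)=K^{-1}\Phi\phi(y)/m'\in\mathbb R^n$, so that $\ell(x_i)=e_i$. The matrix $K^{-1}\Phi/m'$ has squared operator norm $\|K^{-1}\|_{\rm op}/m'$.

Given $y$ and $i$, put $a=a_v(yx_i)$. Choose $\sigma\in\{\pm1\}$ so that $\sigma\phi(y)$ differs from $\phi_i$ in a fraction $a$ of its entries. Applying (10) to $\phi(y)$ and to $\sigma\phi(y)-\phi_i$ gives
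$$
|\ell(y)|^2\le1+\tau,\qquad\sum_{j\ne i}\ell_j(y)^2\le4(1+\tau)a,\qquad|\sigma\ell_i(y)-(1-2a)|\le2\tau a.\tag{11}
$$

**Step 3: A gap in expectation.** Condition on all sample coordinates outside $B$. Assume that (10) and the conclusions of Lemma 4.4 hold, since they depend only on those coordinates. The signs $x_{iv}$ with $v\in B$ remain independent and uniform. Define
$$
g_v(y)=\sum_ix_{iv}\ell_i(y).
$$
We claim that, for an absolute constant $c_0>0$,
$$
\mathbb E|g_v(y)|\le1-c_0h_v(y).\tag{12}
$$

Suppose first that $a=h_v(y)\le1/5$, attained at $i$. By (11), $\beta=|\ell_i(y)|$ lies between $0.59$ and $1-1.98a$. The variable $|g_v(y)|$ has the law of $|\beta+Z|$, where $Z$ is symmetric and $\mathbb EZ^2\le4.04a$. Hence
$$
\mathbb E|g_v(y)|=\mathbb E\max\{\beta,|Z|\}\le\beta+\frac{\mathbb EZ^2}{4\beta}\le1-\frac a4.
$$

Suppose next that $h_v(y)>1/5$. Applying (11) to every $i$ gives $\max_i|\ell_i(y)|\le0.61$. Write $G=|g_v(y)|$ and $s=\mathbb EG^2\le1+\tau$. If $s\le3/4$, then $\mathbb EG\le\sqrt{3/4}$. Otherwise,
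$$
\mathbb E(G^2-1)^2\ge\operatorname{Var}(G^2)=2\Big(s^2-\sum_i\ell_i(y)^4\Big)\ge2s(s-0.61^2)\ge\frac12.
$$
We have $(G^2-1)^2\le|G-1|(G+1)^3$, and $\mathbb E(G+1)^6$ is bounded by an absolute constant. Cauchy–Schwarz therefore gives $\mathbb E(G-1)^2\ge c_1$ for an absolute $c_1>0$. Taking $\tau\le c_1/2$,
$$
\mathbb EG=\tfrac12\big(1+s-\mathbb E(G-1)^2\big)\le1-c_1/4.
$$
This proves (12).

**Step 4: A union bound.** Fix $y$ with $h(y)>0$, and let $i(v)$ attain $h_v(y)$. The sum $\sum_v|g_v(y)|$ is a function of the independent signs $x_{jv}x_{i(v)v}$, for $v\in B$ and $j\ne i(v)$. By (11), its squared bounded differences sum to at most $17h(y)$. With (12), this gives
$$
\mathbb P\Big(\sum_{v\in B}|g_v(y)|\ge|B|\Big)\le e^{-ch(y)}.\tag{13}
$$
The event in (13) depends only on the class of $y$.

By Lemmas 4.3 and 4.4(a), for $t\ge\kappa/2$ the number of classes with $h(y)\le t$ is at most
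$$
n(2p)^{\lceil C(ML^3t/\kappa+L^2)\rceil}\le\exp(CML^4t/\kappa)\le\exp(Ct/L).
$$
By Lemma 4.4(b), every class containing no sample has $h(y)\ge\kappa/2$. Sum (13) over these classes, grouped by $\lceil h(y)\rceil$. Except with probability $e^{-c\kappa}$, all of them satisfy $\sum_v|g_v(y)|<|B|$.

**Step 5: The energy.** Let $H(y)=\sum_{v\in B}y_vg_v(y)$. This is a linear combination of the $\chi_S$ with $S\in E$. Since $g_v(x_i)=x_{iv}$, we have $H(x_i)=|B|$, and so $H=|B|$ on $F_E$.

By Step 4, $H(y)<|B|$ unless $y\equiv x_i$ on $W$ for some $i$. In that case there are signs $\sigma_v$ with $\chi_S(y)=\sigma_v\chi_S(x_i)$ for all $S\in\mathcal F_v$. Thus
$$
H(y)=\sum_{v\in B}y_v\sigma_vx_{iv}\le|B|.
$$
Equality forces $\chi_{S\cup\{v\}}(y)=\chi_{S\cup\{v\}}(x_i)$ throughout $E$. The maximizers of $H$ are therefore exactly $F_E$. The exceptional probabilities sum to at most $p^{-q-2}$. ∎

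### A.6 Proof of Theorem 4.6 (Absence of finite estimates inside the core)

**Step 1: Removing blocks.** Start with $\Gamma'=\Gamma$. While $|\Gamma'|\ge nu\alpha^{-3q^2}$, apply Lemma 4.2 to $\Gamma'$ and remove the interactions of the resulting block. This procedure does not use the data.

Each block has $m\ge\lfloor n\alpha^{-q^2}\rfloor\ge n\alpha^{-q}$. It therefore has more than $nL$ interactions, and Lemma 4.5 applies to it. There are at most $p^q$ blocks, so all are memorized with probability at least $1-1/p$. This proves (a).

Each step removes more than $m/2\ge\alpha^{2q^2}|\Gamma'|/(4u)$ interactions. The number of blocks is thus at most $4qLu\alpha^{-2q^2}+1\le u\alpha^{-3q^2}$.

**Step 2: Estimable parameters in a block.** Let $E$ be memorized. Let $\xi$ be supported on $E$, with $H_\xi(x_i)=0$ for all $i$. Then $H_\xi$ vanishes on $F_E$, so $\theta^E+t\xi\in\mathcal C$ for all small $t$. Hence $\xi$ vanishes at every estimable parameter.

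These vectors $\xi$ form a subspace of codimension at most $n$ in $\mathbb R^E$. At most $n$ parameters in $E$ are therefore estimable. Adding the interactions left over in Step 1, the total is at most $2nu\alpha^{-3q^2}\le nuL^{A_q}$. This proves (b).

For $\Gamma=\Delta_k$, each of the $u$ variables lies in at least $k$ interactions. Thus $u\le q|\Delta_k|/k$, which gives the last statement. ∎

### A.7 Proof of Corollary 4.7 (Threshold for existence)

For the MLE, apply Theorem 4.1 with $k=d+1$, $\eta=1/2$ and $\delta=1/p$, and apply Theorem 4.6 with $k=d$.

Let $x_i^{(v)}$ be $x_i$ with coordinate $v$ flipped. The negative log pseudo-likelihood is
$$
\sum_{i,v}\log\Big(1+e^{H_\theta(x_i^{(v)})-H_\theta(x_i)}\Big).
$$
For $n\ge C(d+\log p)$, Section A.1 shows that every $\theta\ne0$ makes some exponent positive. The loss is then coercive and has a minimizer.

For $n<d/(qL^{A_q})$, Theorem 4.6 provides at least one memorized block. Adding the energy $H$ of Section A.5 increases no exponent, and it lowers each exponent with $v\in B$ by $2$. No minimizer can exist. ∎
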